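# Near-Optimal Knockoff Sampling and the Removal Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bates, Candès, Janson and Wang showed that exact knockoffs can be sampled using only evaluations of an unnormalized density, and that changing $k$ coordinates costs at least $2^k-1$ evaluations. We ask how many evaluations it takes to sample knockoffs that are nearly as good as the best ones that exist. For densities on the $p$-dimensional unit cube that are bounded by $M$, with no smoothness, we give an exact sampler whose mean absolute correlation is within $\varepsilon$ of optimal and whose cost depends only on $p$, $M$ and $\varepsilon$. In each fixed dimension $p\ge2$, we prove that the optimal cost is polynomially equivalent to the constant in a partite hypergraph removal lemma. In particular, it is superpolynomial in $1/\varepsilon$ even for two covariates. We also show that the number of coordinates one can change with $N$ evaluations is, in worst-case expectation, $\min\{p,\log_2\log_M N\}$ up to an additive constant. Good knockoffs therefore cost at least doubly exponentially many evaluations in $p$, even for densities bounded by $2$.

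## 1 Introduction

The knockoff filter (Barber and Candès 2015; Candès et al. 2018) selects variables by comparing each covariate with a synthetic control. An exchangeability property of these controls guarantees that the false discovery rate is controlled. It does not guarantee that anything is discovered, since the covariates themselves are valid controls. A useful sampler must also move away from the data.

Bates et al. (2021) study this task when the covariate distribution is known only through a black box that evaluates its density. Their sampler, Metro, is exact, and without graphical structure its basic version evaluates the density at up to $2^p$ points. They prove that any universally valid sampler needs $2^k-1$ evaluations to change $k$ coordinates. They assess quality empirically, through the mean absolute correlation (MAC) between the variables and their knockoffs.

This leaves a natural question. *How many evaluations are needed to come close to the smallest MAC that the distribution allows?* The results above might suggest about $2^p$. However, they price only the checking of a proposed move, and we show that finding a good move is far more expensive.

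### 1.1 Our contribution

We consider all positive densities on the unit cube that are bounded by $M$. Ordinary sampling is easy on this class: given the normalized density, rejection sampling takes $M$ evaluations on average.

1. **A sampler with a quality guarantee.** We give an exact sampler that comes within $\varepsilon$ of the optimal MAC for every density in the class, at a cost that does not depend on the density.

2. **Complexity of near-optimal knockoffs.** For fixed $p\ge2$, we bound the optimal cost above and below in terms of a single function, the constant in the removal lemma for partite octahedra (Theorem 1). The cost is at least $\exp(c\log^2(M/\varepsilon))$, already for $p=2$.

3. **A doubly exponential law.** With $N$ evaluations, the best worst-case expected number of changed coordinates is within $4$ of $\min\{p,\log_2\log_M N\}$ (Theorem 2). The earlier bound allows $\log_2(N+1)$. Our hard densities have almost uncorrelated knockoffs, so the obstacle is purely one of search.

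### 1.2 Related literature

The closest work is Theorem 3 of Bates et al. (2021). We know of no stronger published query lower bound for general knockoff sampling, and of no earlier density-oracle sampler with a uniform guarantee of near-optimal MAC. Exact constructions for structured models appear in Sesia et al. (2019), Gimenez et al. (2019) and Berti et al. (2021). The last paper characterizes knockoff laws by averaging over swaps and treats conditionally independent copies, and we use both devices. Spector and Janson (2022) show that a small MAC need not give high power. Li and Fithian (2021) prove statistical limits for fixed-X knockoffs.

Our sampler uses the coordinatewise pools of Neal (2003), a relative of multiple-try Metropolis (Liu et al. 2000). Its analysis uses the box theorem of Erdős (1964) and the hypergraph removal lemma (Rödl and Skokan 2004; Nagle et al. 2006; Gowers 2007), in the form stated by Tao (2006). Fractional packings and their duals are studied for dense graphs and graphons by Haxell and Rödl (2001) and Hladký et al. (2021).

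The lower bounds borrow from property testing. The use of Behrend's (1946) sets goes back to Ruzsa and Szemerédi (1978) and Alon (2002); see also Gishboliner and Shapira (2022). Random relabeling is a standard defense against adaptive queries (Goldreich and Trevisan 2003). Adaptive search for subgraphs of a random graph is studied by Conlon et al. (2019) and Feige et al. (2020).

## 2 Knockoffs in the oracle model

### 2.1 Corners and boxes

For vectors $x^0,x^1$ of length $p$ and $\omega\in\{0,1\}^p$, define the *corner*
$$x^\omega=(x_1^{\omega_1},\dots,x_p^{\omega_p}).$$
The corners form the *box* spanned by $x^0$ and $x^1$. Its *dimension* is the number of coordinates in which $x^0$ and $x^1$ differ. Any two opposite corners span the same box.

A measure on pairs $(x^0,x^1)$ is *swap-invariant* if, for each $j$, exchanging $x^0_j$ and $x^1_j$ preserves it. A *knockoff law* for $\pi$ is a swap-invariant law of $(X,\tilde X)$ with $X\sim\pi$. We will use two elementary facts. First, under a knockoff law for $\pi$, every corner of $(X,\tilde X)$ has law $\pi$. Second, a uniform corner of a fixed box, paired with its opposite, has a swap-invariant law. Thus any representation of $\pi$ as a mixture of uniform distributions on boxes gives a knockoff law.

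### 2.2 Measuring cost and quality

Let $\mathcal D(p,M)$ be the set of Borel probability densities on $[0,1)^p$ with $0<\pi\le M$ everywhere. These densities all have the same support, so knowledge of the support is of no help.

A *sampler with budget $N$* is a measurable randomized procedure that receives $X\sim\pi$, queries a function $\Phi\propto\pi$ at no more than $N$ adaptively chosen points, and returns $\tilde X\in[0,1)^p$. It is *valid on* $\mathcal D(p,M)$ if it produces a knockoff law for every $\pi$ in the class. Our upper bounds do not use the normalizing constant, and our lower bounds hold even when $\Phi=\pi$.

For a knockoff law $Q$, write $\sigma_j^2=\operatorname{Var}(X_j)$ and $d_j(Q)=\frac12\mathbb E_Q(X_j-\tilde X_j)^2$. Then
$$\operatorname{MAC}(Q)=\frac1p\sum_{j=1}^p|\operatorname{cor}(X_j,\tilde X_j)|=\frac1p\sum_{j=1}^p\left|1-\frac{d_j(Q)}{\sigma_j^2}\right|.\tag{1}$$
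Let $\operatorname{MAC}^*(\pi)$ be the infimum over all knockoff laws for $\pi$.

**Definition 1.** $N^*(p,M,\varepsilon)$ is the smallest budget of a sampler that is valid on $\mathcal D(p,M)$ and achieves $\operatorname{MAC}\le\operatorname{MAC}^*(\pi)+\varepsilon$ for every $\pi\in\mathcal D(p,M)$.

It is not evident that this number is finite. The density may oscillate at arbitrarily fine scales, and the best knockoff law may be singular.

Throughout, $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

## 3 The pooled knockoff sampler

### 3.1 Algorithm description

We hide the observation in a random grid and solve the knockoff problem on that grid. Fix pool sizes $m_1,\dots,m_p$ and a *rule*, meaning a measurable assignment of a knockoff law to each positive probability mass function on a finite grid.

> **Algorithm 1** (Pooled knockoff sampling).
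>
> 1. For each $j$, let $G_j$ be the unordered set consisting of $X_j$ and $m_j-1$ independent uniform points of $[0,1)$. Put $G=G_1\times\dots\times G_p$.
> 2. Query $\Phi$ on $G$, and normalize the values to a probability mass function $\pi_G$.
> 3. Apply the rule to obtain a knockoff law $Q_G$ for $\pi_G$.
> 4. Draw $\tilde X$ from $Q_G$ conditionally on its first component being $X$.

The budget is $|G|=\prod_jm_j$. Let $\mathbb E_0$ denote expectation when all pool entries are independent and uniform, and put $Z_G=|G|^{-1}\sum_{x\in G}\pi(x)$.

**Proposition 1** (Validity). *For every rule and every positive density $\pi$, Algorithm 1 produces a knockoff law. Moreover, for nonnegative measurable $F$,*
$$\mathbb E F(G)=\mathbb E_0[Z_GF(G)].\tag{2}$$

*Proof.* List the entries of each pool, and let $g$ be the grid point made of the first entries. For nonnegative $F$ we have $\mathbb EF(G,X)=\mathbb E_0[\pi(g)F(G,g)]$. Under $\mathbb E_0$ the lists may be permuted separately, so
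$$\mathbb EF(G,X)=\mathbb E_0\Big[|G|^{-1}\sum_{x\in G}\pi(x)F(G,x)\Big].$$
This gives (2) and shows that $X\mid G\sim\pi_G$. Hence $(X,\tilde X)\mid G\sim Q_G$, and a mixture of swap-invariant laws is swap-invariant. ∎

### 3.2 Two rules

**The optimal rule** chooses $Q_G$ to minimize the MAC for $\pi_G$. The knockoff laws for $\pi_G$ form a polytope in $\mathbb R^{G\times G}$ on which the variances are fixed. By (1), this is a linear program of size polynomial in $p$ and $|G|$. We take the minimizer of least Euclidean norm, and use this rule only when every $m_j\ge2$, so that the variances are positive.

**The greedy rule** starts with residual mass $\pi_G$. It finds a box of largest dimension in the support of the residual, breaking ties in a fixed way, and subtracts the largest possible multiple of the uniform distribution on that box. Each step removes a point from the support. After at most $|G|$ steps, $\pi_G$ has been written as a mixture of uniform distributions on boxes, which defines $Q_G$.

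## 4 The complexity of near-optimal knockoffs

### 4.1 The removal function

A *system of order $n$* is a family $(A_\omega)_{\omega\in\{0,1\}^p}$ of subsets of $[n]^p$. A *copy* in the system is a pair $u=(u^0,u^1)\in[n]^p\times[n]^p$ such that $u^\omega\in A_\omega$ for every $\omega$. Two copies $u,v$ are *disjoint* if $u^\omega\ne v^\omega$ for every $\omega$.

For $p=2$, a system is a four-partite graph, a copy is a four-cycle through all four parts, and disjoint copies are edge-disjoint. In general, a copy is an octahedron with one vertex in each part of a $2p$-partite $p$-uniform hypergraph.

**Definition 2.** For $t\ge1$, let $R_p(t)$ be the supremum of
$$\frac{n^{2p}}{\text{number of copies}}$$
over all $n$ and all systems of order $n$ with at least $n^p/t$ pairwise disjoint copies.

The function $R_p$ is nondecreasing. Its finiteness is a case of the hypergraph removal lemma, which we use in the following form.

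> **Removal lemma** (Tao 2006, Corollary 1.14). For every $p$ and $\eta>0$ there is $\delta>0$ such that, in any system of order $n$ with at most $\delta n^{2p}$ copies, all copies can be destroyed by deleting at most $\eta n^p$ points from each $A_\omega$.

One deletion destroys at most one member of a disjoint family. Taking $\eta<2^{-p}/t$ therefore gives $R_p(t)\le1/\delta$.

### 4.2 Matching upper and lower bounds

**Theorem 1** (Complexity of near-optimal knockoffs). *For every $p\ge2$ there are $c,C>0$ such that, for all $M\ge C$ and $0<\varepsilon\le c$,*
$$R_p(cM/\varepsilon)^{c}\ \le\ N^*(p,M,\varepsilon)\ \le\ R_p\big((M/\varepsilon)^C\big)^C.$$
*The upper bound is achieved by Algorithm 1 with the optimal rule.*

Thus the two functions agree up to polynomial changes of argument and value. By monotonicity, $N^*(p,M,\varepsilon)$ is also finite for smaller $M$ and larger $\varepsilon$.

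The use of the removal lemma cannot be avoided. Inequality (7) in the proof of the lower bound does not assume that $R_p$ is finite, so any proof that $N^*$ is finite also proves this case of the removal lemma.

Behrend's construction gives $R_p(t)\ge\exp(c\log^2t)$ for large $t$ (Lemma 2), with the following consequence.

**Corollary 1** (No polynomial rate). *For $p\ge2$, $M\ge C$ and $0<\varepsilon\le c$,*
$$N^*(p,M,\varepsilon)\ge\exp\big(c\log^2(M/\varepsilon)\big).$$

A pair of covariates is a graphical model of treewidth one. Small treewidth makes valid knockoffs cheap, but it does not make near-optimal knockoffs cheap.

### 4.3 Why does a removal lemma appear?

A knockoff law is a fractional packing of boxes under the density. A random grid will reveal a good packing only if useful boxes are abundant. The removal lemma supplies this link: if boxes of a given kind can carry appreciable mass, there must be many of them. Conversely, a system with many disjoint copies and few copies in total yields a density whose good knockoffs are hard to find.

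The first implication is made precise below. Cut $[0,1)^{2p}$ into $L^{2p}$ equal cubes, called *bins*. For a finite signed measure $\nu$, put $\|\nu\|_L=\sum_{\text{bins }\Gamma}|\nu(\Gamma)|$.

**Proposition 2** (Approximating any knockoff law on the grid). *For $M\ge1$ and an integer $L\ge2$, there is an integer*
$$2\le m\le(ML)^CR_p\big((ML)^C\big)^2$$
*with the following property. Let $Q$ be any knockoff law for any $\pi\in\mathcal D(p,M)$, and let $G$ be the grid of Algorithm 1 with all pool sizes equal to $m$. Then there are knockoff laws $Q_G'$ for $\pi_G$, measurable in $G$, such that*
$$\mathbb E\|Q'_G-Q\|_L\le C/L.$$

This statement concerns the whole joint law and makes no reference to the MAC.

## 5 Dependence on the dimension

The constants in Theorem 1 depend on $p$. To see how the cost grows with $p$, we turn to the quantity in the lower bound of Bates et al. (2021),
$$K=\#\{j:X_j\ne\tilde X_j\}.$$
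Let $K^*(p,M,N)$ be the supremum of $\inf_{\pi\in\mathcal D(p,M)}\mathbb E_\pi K$ over samplers with budget $N$ that are valid on $\mathcal D(p,M)$.

**Theorem 2** (Number of changed coordinates). *For all $p\ge1$ and $N\ge M\ge2$,*
$$\big|K^*(p,M,N)-\min\{p,\log_2\log_MN\}\big|\le4.$$

The theorem follows from two more precise statements.

**Proposition 3** (Performance of the greedy rule). *Let $1\le k\le p$ and $m\ge2$ be integers. Take $m_j=m^{2^{j-1}}$ for $j\le k$ and $m_j=1$ otherwise. Algorithm 1 with the greedy rule has budget $m^{2^k-1}$, and for every $\pi\in\mathcal D(p,M)$,*
$$\mathbb P(K<k-i)\le2Mm^{-2^i},\qquad0\le i<k.$$

**Proposition 4** (Lower bound for adaptive samplers). *Let $M\ge2$ and $\zeta>0$, and fix a sampler with budget $N$ that is valid on $\mathcal D(p,M)$. There is a random density $\pi$, taking finitely many values in $\mathcal D(p,M)$, such that always $\operatorname{MAC}^*(\pi)\le\zeta$ and $\min_j\sigma_j^2\ge1/13$, while*
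$$\mathbb P(K\ge k)\le\binom{N+2}2M^{-2^{k-1}}+\zeta,\qquad1\le k\le p.$$
*The probability includes the draw of $\pi$. For Algorithm 1, with any rule and any pool sizes, the right side can be replaced by $NM^{-(2^k-1)}+\zeta$.*

For pooled samplers, the budget needed to change $k$ coordinates with probability one half therefore lies between $\frac12M^{2^k-1}$ and $\lceil4M\rceil^{2^k-1}$. The number $2^k-1$ from the earlier lower bound has moved into the exponent.

**Corollary 2** (Doubly exponential cost). *For $p>56$,*
$$N^*(p,2,1/2)\ge2^{2^{p/14-4}}.$$

For comparison, Metro with proposals that do not query $\Phi$ has budget $2^p$. By the proof of Theorem 2, there is a density bounded by $2$, with almost uncorrelated knockoffs, on which it changes at most $\log_2p+4$ coordinates on average.

## 6 Discussion

We have determined the oracle complexity of near-optimal knockoffs in fixed dimension, up to polynomial equivalence, and the number of coordinates a given budget can change, up to an additive constant.

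Theorem 1 identifies the complexity with $R_p$ but does not determine the growth of $R_p$ itself. The published bounds for removal lemmas are far apart, with tower-type upper bounds even for graphs (Fox 2011). Any improvement for $R_p$ transfers to knockoff sampling, and conversely.

Our hard densities oscillate at fine scales chosen after the sampler is fixed. The lower bounds therefore do not conflict with the good performance of Metro on regular models. They show that a practical guarantee of quality needs assumptions beyond those that make sampling easy. It would be interesting to know the weakest regularity under which the cost becomes polynomial in $1/\varepsilon$.

## Appendix A Combinatorial lemmas

The arguments in this appendix are standard. We include them to obtain the exact forms used later.

**Lemma 1.** *If a system of order $n$ has fewer than $n^{2p}/R_p(t)$ copies, then some $V\subseteq[n]^p$ with $|V|\le2^pn^p/t$ contains a corner of every copy.*

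*Proof.* By Definition 2, a maximal family of pairwise disjoint copies has fewer than $n^p/t$ members. Let $V$ consist of their corners. By maximality, every copy has a corner in $V$. ∎

**Lemma 2.** *For $p\ge2$ and all sufficiently large $t$, we have $R_p(t)\ge\exp(c\log^2t)$.*

*Proof.* For every $s$ there is a set $S\subseteq[s]$ with $|S|\ge se^{-C\sqrt{\log s}}$ in which $a_1+a_2+a_3=3a_4$ forces $a_1=a_2=a_3=a_4$ (Alon 2002, Lemma 3.1, following Behrend). Put $n=3s$ and work in $\mathbb Z_n$. For $p=2$, define a system by the four conditions
$$u_2^0-u_1^0\in S,\qquad u_1^1-u_2^0\in S,\qquad u_2^1-u_1^1\in S,\qquad u_2^1-u_1^0\in\{3a:a\in S\}.$$

A copy gives $a_1+a_2+a_3\equiv3a_4\pmod n$ with all $a_i\in S$. The two sides differ by less than $n$, so they are equal. The copies are therefore exactly
$$(u_1^0,u_2^0,u_1^1,u_2^1)=(v,v+a,v+2a,v+3a),\qquad v\in\mathbb Z_n,\ a\in S.$$
Each corner determines $(v,a)$, so these $n|S|$ copies are pairwise disjoint. Thus $R_2(n/|S|)\ge n^3/|S|\ge s^2$. Taking the largest $s$ with $3e^{C\sqrt{\log s}}\le t$ proves the case $p=2$.

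For $p>2$, leave the extra coordinates unconstrained. The proportion of pairs that are copies is unchanged. Setting $u_j^0=u_j^1$ for $j>2$ extends each original copy in $n^{p-2}$ ways and preserves disjointness. Hence $R_p\ge R_2$. ∎

The next lemma is Erdős's box theorem with unequal sides.

**Lemma 3.** *Let $G$ have the pool sizes of Proposition 3, and let $0\le i<k$. Every $A\subseteq G$ with $|A|/|G|\ge2/m_{i+1}$ contains a box of dimension $k-i$.*

*Proof.* For $i\le j\le k$, draw two elements from each of $G_{i+1},\dots,G_j$ and one from every other pool, all independently and uniformly. Let $\alpha_j$ be the probability that each pair consists of distinct elements and the resulting box lies in $A$. Then $\alpha_i=|A|/|G|$.

For $j>i$, condition on the draws from all pools except $G_j$. Let $Y$ be the fraction of elements of $G_j$ that complete the event defining $\alpha_{j-1}$. Then $\mathbb EY=\alpha_{j-1}$ and
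$$\alpha_j=\mathbb E[Y(Y-1/m_j)]\ge\alpha_{j-1}^2-\alpha_{j-1}/m_j.$$
So $\alpha_{j-1}\ge2/m_j$ implies $\alpha_j\ge2/m_j^2$. Since $m_{j+1}=m_j^2$ for $j<k$, induction gives $\alpha_k>0$. ∎

## Appendix B Proofs of the upper bounds

### B.1 Passing to a bounded joint density

For a measure $q$ on $[n]^p\times[n]^p$, write $|q|$ for its mass and $q_\omega$ for its image under $u\mapsto u^\omega$. Given $M\ge1$ and $0<\beta\le1/3$, set
$$T=(1+2^p/\beta)^{2^p},\qquad t=4^pMT/\beta,\qquad D=2R_p(t)/\beta.\tag{3}$$
None of these numbers depends on $n$.

**Lemma 4.** *Suppose that $|q|\le1$ and $q_\omega\le Mn^{-p}$ for all $\omega$. Then there is a measure $g$ with*
$$0\le g\le Dn^{-2p},\qquad g_\omega\le q_\omega\ \text{ for all }\omega,\qquad|g|\ge|q|-3\beta.$$

*Proof.* Let $v$ be the maximum of $|g|$ subject to the first two conditions, so that $v\le1$. By linear programming duality, there are functions $\phi_\omega\ge0$ on $[n]^p$ such that
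$$v=\sum_uq(u)s(u)+Dn^{-2p}\sum_u\big(1-s(u)\big)_+,\qquad s(u)=\sum_\omega\phi_\omega(u^\omega),\tag{4}$$
and these functions minimize the right side. Truncating them at $1$ does not increase that side, so we may assume $\phi_\omega\le1$. By (4),
$$\#\{u:s(u)\le1-\beta\}\le\frac{n^{2p}}{D\beta}<\frac{n^{2p}}{R_p(t)}.\tag{5}$$

Round $\phi_\omega$ down to a multiple $\psi_\omega$ of $\beta2^{-p}$. There are at most $T$ vectors $a=(a_\omega)$ of possible rounded values. For each such vector with $\sum_\omega a_\omega\le1-2\beta$, consider the system $A_\omega=\{\psi_\omega=a_\omega\}$. All its copies satisfy $s(u)\le1-\beta$, so Lemma 1 applies by (5). Let $V$ be the union of the resulting sets. Then $|V|\le T2^pn^p/t$.

A pair $u$ with no corner in $V$ is a copy in none of these systems. It therefore satisfies $s(u)\ge\sum_\omega\psi_\omega(u^\omega)>1-2\beta$. The pairs with a corner in $V$ have $q$-mass at most
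$$\sum_\omega q_\omega(V)\le2^pMn^{-p}|V|\le\beta.$$
Keeping only the first sum in (4), we obtain $v\ge(1-2\beta)(|q|-\beta)\ge|q|-3\beta$. ∎

From now on, take $\beta=L^{-2p-1}/3$ in (3).

**Lemma 5.** *Let $Q$ be a knockoff law for $\pi\in\mathcal D(p,M)$. There is a swap-invariant step function $h:[0,1)^{2p}\to[0,D]$, with marginal $h_1(x)=\int h(x,y)\,dy$, such that*
$$\|h-Q\|_L\le1/L,\qquad\int|h_1-\pi|\le2/L.$$

*Proof.* Let $\pi_n$ be obtained by averaging $\pi$ over cells of side $1/n$. Choose a multiple $n$ of $L$ with $\int|\pi_n-\pi|\le1/L$. Recording only the cells of $X$ and $\tilde X$ turns $Q$ into a swap-invariant measure $q$ on $[n]^p\times[n]^p$. Each of its corner marginals is $n^{-p}\pi_n\le Mn^{-p}$.

For every bin $\Gamma$, apply Lemma 4 to the restriction $q^\Gamma$ of $q$ to $\Gamma$, obtaining $g^\Gamma$. The constraints at $\omega=(0,\dots,0)$ and $\omega=(1,\dots,1)$ force $g^\Gamma$ to be supported in $\Gamma$. Hence $g=\sum_\Gamma g^\Gamma$ satisfies
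$$g\le Dn^{-2p},\qquad g_\omega\le n^{-p}\pi_n\ \text{ for all }\omega,\qquad\|g-q\|_L\le3\beta L^{2p}=1/L.$$

Swaps permute the corners and the bins, and they preserve $q$. Averaging $g$ over all $2^p$ swaps therefore preserves these three properties. Spread the averaged measure uniformly over each cell, and call its density $h$. Then $h\le D$ and $\|h-Q\|_L\le1/L$. Also $h_1\le\pi_n$ and $\int h_1\ge1-1/L$, so $\int|h_1-\pi_n|\le1/L$. ∎

### B.2 Proof of Proposition 2

Take $m=\lceil L^{4p+2}D^2\rceil$, which obeys the stated bounds by (3). With $h$ from Lemma 5, define
$$w(x,y)=\frac{h(x,y)}{m^p(m-1)^p}$$
for $x,y\in G$ that differ in every coordinate, and set $w(x,y)=0$ otherwise. This measure is swap-invariant. Write $w_1$ for its first marginal, and put
$$\rho(x)=m^{-p}\pi(x),\qquad\Delta=\sum_{x\in G}|w_1(x)-\rho(x)|.$$

**Sampling error.** Work under $\mathbb E_0$, and condition on one grid point $x$, specified by its positions in the pools. Then $m^pw_1(x)$ is an average of variables in $[0,D]$ with mean $h_1(x)$. Two of these variables are independent unless they share a pool entry other than those of $x$. This happens for at most a fraction $p/(m-1)$ of the pairs, so the conditional variance is at most $D^2p/(m-1)$. Therefore
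$$\mathbb E_0\Delta\le2/L+D\sqrt{p/(m-1)}\le C/L.$$
Likewise, $w(\Gamma)$ is an average of variables in $[0,D]$ with mean $\int_\Gamma h$, and at most a fraction $4p/m$ of the pairs share an entry. Hence
$$\mathbb E_0\|w-Q\|_L\le1/L+L^{2p}D\sqrt{4p/m}\le C/L.$$

**Correcting the marginal.** Let $\chi(x)=\min\{1,\rho(x)/w_1(x)\}$, with $\chi(x)=1$ if $w_1(x)=0$. Set
$$w'(x^0,x^1)=w(x^0,x^1)\min_\omega\chi(x^\omega).$$
This measure is swap-invariant, and its marginal satisfies $w_1'\le\rho$. All corner marginals of $w$ equal $w_1$, so the mass removed is at most
$$2^p\sum_xw_1(x)\big(1-\chi(x)\big)\le2^p\Delta.$$

Now add mass $\rho(x)-w_1'(x)$ at each diagonal point $(x,x)$, obtaining $w''$. The added mass is at most $(2^p+1)\Delta$, so $\mathbb E_0\|w''-Q\|_L\le C/L$.

The measure $w''$ is swap-invariant, with marginal $\rho$ and total mass $Z_G$. Thus $Q_G'=w''/Z_G$ is a knockoff law for $\pi_G$. Since $|Z_G-1|\le\|w''-Q\|_L$, identity (2) gives
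$$\mathbb E\|Q'_G-Q\|_L=\mathbb E_0\|w''-Z_GQ\|_L\le2\,\mathbb E_0\|w''-Q\|_L\le C/L.\qquad∎$$

### B.3 The upper bound in Theorem 1

Run the optimal rule with the pool size of Proposition 2. Fix any knockoff law $Q$ for $\pi$, and take the corresponding $Q_G'$. Let $\sigma_j^2$ and $\sigma_{j,G}^2$ be the coordinate variances under $\pi$ and $\pi_G$.

The functions $x_j$, $x_j^2$ and $\frac12(x_j-y_j)^2$ are bounded by $1$ and vary by at most $2/L$ on each bin. Proposition 2 therefore gives
$$\mathbb E|d_j(Q_G')-d_j(Q)|+\mathbb E|\sigma_{j,G}^2-\sigma_j^2|\le C/L.\tag{6}$$
Also $\sigma_j^2\ge1/(12M^2)$, because the density of $X_j$ is at most $M$.

For any law $P$ on pairs, define $F(P)=p^{-1}\sum_j|1-d_j(P)/\sigma_j^2|$, always using the variances of $\pi$. This function is convex in $P$. If $P$ is a knockoff law for $\pi_G$, then $0\le d_j(P)\le2\sigma_{j,G}^2$, and so
$$|F(P)-\operatorname{MAC}(P)|\le e_G:=\frac2p\sum_j\frac{|\sigma_{j,G}^2-\sigma_j^2|}{\sigma_j^2}.$$

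The output law of the sampler is the mixture $\mathbb EQ_G$. By convexity, the optimality of $Q_G$, and (6),
$$\operatorname{MAC}(\mathbb EQ_G)\le\mathbb EF(Q_G)\le\mathbb E\big[F(Q_G')+2e_G\big]\le\operatorname{MAC}(Q)+CM^2/L.$$
The sampler does not depend on $Q$, so we may take the infimum over $Q$. With $L=\lceil CM^2/\varepsilon\rceil$, the error is at most $\varepsilon$ and the budget is
$$m^p\le(M/\varepsilon)^CR_p\big((M/\varepsilon)^C\big)^{2p}.$$
By Lemma 2, $R_p(t)\ge t$ for large $t$, which absorbs the first factor. ∎

### B.4 Proof of Proposition 3

The budget is $\prod_{j\le k}m^{2^{j-1}}=m^{2^k-1}$. The dimensions of the boxes chosen by the greedy rule never increase. Let $A$ be the support of the residual at the first moment when it contains no box of dimension $k-i$. The residual mass at that moment equals $Q_G(K<k-i)$, and it is at most $\pi_G(A)$. By Lemma 3,
$$Z_G\,Q_G(K<k-i)\le\frac1{|G|}\sum_{x\in A}\pi(x)\le M\frac{|A|}{|G|}\le\frac{2M}{m_{i+1}}.$$
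Apply $\mathbb E_0$ and use (2). ∎

## Appendix C Proofs of the lower bounds

### C.1 Hidden labels

Both lower bounds use the same construction. Fix positive integers $\ell,n$ and a function $f:[0,1)^p\times[n]^p\to(0,M]$ such that
$$n^{-p}\sum_u\int f(x,u)\,dx=1.$$
Assume that $f(x,u)$ depends on $x$ only through $(\lfloor\ell x_j\rfloor)_{j\le p}$.

Let $b$ be a multiple of $\ell$. Cut each axis into $b$ equal *blocks*, and each block into $n$ equal cells. Label the cells of each block by a uniformly random permutation of $[n]$, independently across blocks and axes. Write $\tau_j(x_j)$ for the label of $x_j$, and $\tau(x)$ for the vector of labels. For every labeling,
$$\pi_\tau(x)=f(x,\tau(x))$$
belongs to $\mathcal D(p,M)$.

Fix a sampler with budget $N$. In the *real experiment*, we draw $\tau$ and run the sampler on $\pi_\tau$.

In the *ideal experiment*, we draw $(X,U)$ with density $n^{-p}f$ and give the value $X_j$ the label $U_j$ on axis $j$. Every other value on an axis receives an independent uniform label when it first appears in a query or in the output. A query at a point $x$ with labels $u$ returns $f(x,u)$.

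In either experiment, the *transcript* consists of the input, the queries, the output and all their labels. It contains at most $N+2$ values on each axis.

**Lemma 6.** *As $b\to\infty$, the law of the real transcript converges in total variation to the law of the ideal transcript.*

*Proof.* In the real experiment, $(\tau,X)$ has density $f(x,\tau(x))$ with respect to the product of the uniform laws. It follows that $(X,\tau(X))$ has density $n^{-p}f$. Given this pair, the permutations in the blocks that do not contain the coordinates of $X$ remain independent and uniform.

As long as each new value falls in a block not yet visited on its axis, its label is uniform and independent of the past. We can therefore couple the experiments so that they agree unless the ideal transcript contains two distinct values in one block of one axis.

The ideal experiment does not depend on $b$, and it uses finitely many values. The probability that two distinct values lie within $1/b$ of each other tends to zero. ∎

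### C.2 The lower bound in Theorem 1

Set
$$\ell=100p,\qquad a=1/\ell,\qquad\theta=2p\varepsilon,\qquad t=\frac{M}{\ell^p\theta}.$$
Assume that $M\ge\ell^p$ and $\theta\le1/4$. Fix a sampler with budget $N$ that meets Definition 1.

Take any system of order $n$ with $r\ge n^p/t$ pairwise disjoint copies, and let $\delta n^{2p}$ be its total number of copies. Shrink each $A_\omega$ to the $\omega$-corners of the $r$ disjoint copies. Then $|A_\omega|=r$, and at most $\delta n^{2p}$ copies remain.

**The density.** Define four disjoint intervals,
$$J_0=[0,a),\qquad I_0=[a,2a),\qquad I_1=[1-2a,1-a),\qquad J_1=[1-a,1),$$
and put $I_\omega=\prod_jI_{\omega_j}$. Let
$$f_0(x,u)=\frac{1-\theta}{2a^p}\mathbf 1\{x\in J_0^p\cup J_1^p\}+\frac{\theta n^p}{2^pa^pr}\sum_\omega\mathbf 1\{x\in I_\omega,\ u\in A_\omega\}.$$
The two terms have masses $1-\theta$ and $\theta$, and $f_0\le M$. Apply the construction of Section C.1 to $f=(1-\kappa)f_0+\kappa$, where $\kappa>0$ is small. Call $x$ *heavy* if $f_0(x,\tau(x))>0$. Below, the constants in $O(\kappa)$ depend only on $p$.

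Fix $b$ and $\tau$. Under the $f_0$ component, $X_j$ lies in each of $[0,2a)$ and $[1-2a,1)$ with probability one half. Hence
$$\tfrac14(1-\kappa)(1-4a)^2\le\sigma_j^2\le\tfrac14.$$
For small $\kappa$, the weights $v_j=1/(2\sigma_j^2)$ thus lie in $[2,2(1+9a)]$. With $S_j=(X_j-\tilde X_j)^2$, every knockoff law satisfies $\operatorname{cor}(X_j,\tilde X_j)=1-v_j\mathbb ES_j$.

**A good knockoff law.** We define $Q$ separately on the mixture components of $\pi_\tau$.

- On the uniform component of weight $\kappa$, take $\tilde X=X$.
- On the component supported on $J_0^p\cup J_1^p$, reflect every coordinate in the midpoint of its interval.
- On the remaining component, choose one of the $r$ disjoint copies $(u^0,u^1)$ uniformly. Independently for each $j$ and $s\in\{0,1\}$, draw $z_j^s$ uniformly from the points of $I_s$ with label $u_j^s$. Return a uniform corner of $(z^0,z^1)$ together with its opposite.

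In the last case $z^\omega$ is uniform on the heavy points of $I_\omega$, so the marginal is correct. Thus $Q$ is a knockoff law for $\pi_\tau$, and
$$(1-\theta)\frac{a^2}3+\theta(1-8a)-O(\kappa)\le\mathbb E_QS_j\le\frac{a^2}3+\theta.$$
The upper bound shows that all correlations under $Q$ are positive. Consequently
$$\operatorname{MAC}^*(\pi_\tau)\le1-\frac1p\sum_jv_j\mathbb E_QS_j.$$

**What the sampler must find.** By validity, all corners of its output pair are heavy except with probability at most $2^p\kappa$. Adjacent corners share a coordinate because $p\ge2$. So when all corners are heavy, they lie in a single one of the three sets $J_0^p$, $J_1^p$ and $(I_0\cup I_1)^p$.

If $\mu_s$ is the midpoint of $J_s$, then
$$\mathbb E[S_j;\ X,\tilde X\in J_s^p]\le4\,\mathbb E[(X_j-\mu_s)^2;\ X\in J_s^p]=\frac{a^2}3\pi_\tau(J_s^p).$$
It follows that $\mathbb ES_j\le(1-\theta)a^2/3+e_j+O(\kappa)$, where $e_j$ is the contribution of the event that all corners are heavy and lie in $(I_0\cup I_1)^p$.

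Say that the output *crosses* if this event occurs and, for every $j$, one of $X_j,\tilde X_j$ lies in $I_0$ and the other in $I_1$. Let $\gamma_\tau$ be the probability of crossing. If the event occurs without crossing, then $\sum_jS_j\le p-1+a^2$. Hence
$$\sum_je_j\le\theta(p-1+a^2)+\gamma_\tau+O(\kappa).$$

The MAC of the sampler is at least $1-p^{-1}\sum_jv_j\mathbb ES_j$. Subtracting the bound on $\operatorname{MAC}^*(\pi_\tau)$ and using $a=1/(100p)$ gives
$$\begin{aligned}\varepsilon&\ge\frac2p\Big[p\theta(1-8a)-(1+9a)\big(\theta(p-1+a^2)+\gamma_\tau\big)\Big]-O(\kappa)\\&\ge\frac{1.6\,\theta-2.1\,\gamma_\tau}p-O(\kappa).\end{aligned}$$
Fix $\kappa$, depending only on $p$ and $\theta$, so small that the right side is at least $(\theta-3\gamma_\tau)/p$. Since $\varepsilon=\theta/(2p)$, we conclude that $\gamma_\tau\ge\theta/6$ for every $b$ and $\tau$.

**Crossings are hard to find.** Crossing is determined by the transcript. By Lemma 6, its probability in the ideal experiment is at least $\theta/6$.

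Because $f\le M$, that probability is at most $M$ times the corresponding probability when $(X,U)$ is drawn uniformly and the experiment is otherwise unchanged. In this modified experiment, we may draw $N+2$ independent uniform labels for each axis in advance and assign them in order of use.

If the output crosses, let $u_j^s$ be the label of whichever of $X_j,\tilde X_j$ lies in $I_s$. Then $(u^0,u^1)$ is a copy, formed from two distinct positions in each list of labels. There are at most $(N+2)^{2p}$ choices of positions, and each gives a copy with probability at most $\delta$. Therefore
$$\theta/6\le M(N+2)^{2p}\delta.$$
Taking the supremum of $1/\delta$ over the admissible systems yields
$$(N+2)^{2p}\ge\frac{R_p(t)}{6\ell^pt},\qquad t=\frac M{2p\ell^p\varepsilon}.\tag{7}$$
By Lemma 2, this implies $N\ge R_p(t)^{1/(4p)}$ once $t$ exceeds a constant depending on $p$. This completes the proof of Theorem 1, and another application of Lemma 2 gives Corollary 1. ∎

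### C.3 Proof of Proposition 4

Let $H$ be a uniformly random subset of $[n]^p$ of size $r=\lceil n^p/M\rceil$. Use the construction of Section C.1 with $\ell=1$ and
$$f(x,u)=(1-\kappa)\frac{n^p}r\mathbf 1\{u\in H\}+\kappa\le M.$$
Call a point *heavy* if its label vector lies in $H$. By validity, in the real experiment all corners of the output pair are heavy except with probability at most $2^p\kappa$.

**Good knockoffs exist.** Fix $H$ and $\tau$. Given $U=\tau(X)$, the coordinates of $X$ are independent, and $X_j$ is uniform on $\tau_j^{-1}(U_j)$. A conditionally independent copy of $X$ is therefore a knockoff.

Each set $\tau_j^{-1}(u)$ has one cell in every block, so $|\mathbb E[X_j\mid U]-1/2|\le1/(2b)$. For this knockoff,
$$0\le\operatorname{Cov}(X_j,\tilde X_j)=\operatorname{Var}\mathbb E[X_j\mid U]\le1/(4b^2).$$
The block containing $X_j$ is uniformly distributed, so $\sigma_j^2\to1/12$ as $b\to\infty$, uniformly in $H$ and $\tau$. For large $b$, we thus have $\sigma_j^2\ge1/13$ and $\operatorname{MAC}^*(\pi_\tau)\le\zeta$.

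**Reduction to independent bits.** Consider the ideal experiment, with $H$ random. For each axis, draw in advance a list of $N+2$ labels, the first being $U_j$, and assign them in order of use. For each of the $(N+2)^p$ ways to choose one position from every list, record whether the resulting label vector lies in $H$. This array of bits is independent of $X$, and each query reads one entry.

With probability $1-\kappa$, the vector $U$ is drawn uniformly from $H$. In that case, given $U$, the set $H\setminus\{U\}$ is a uniform $(r-1)$-subset of the remaining points. Moreover, the labels within each list are distinct with probability tending to one as $n\to\infty$.

Hence, as $n\to\infty$ and $\kappa\to0$, the array converges in total variation to a limiting array. In the limit, the entry of $X$ equals $1$ and all other entries are independent Bernoulli$(1/M)$ variables. We now give a bound that holds for every adaptive strategy for reading this limiting array.

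**The first pair of opposite corners.** List the distinct points among the input, the queries and the output in order of appearance, as $y_0=X,y_1,y_2,\dots$. There are at most $N+2$ of them.

For $i<j$, let $E_{ij}$ be the event that $y_j$ exists, that the box spanned by $y_i$ and $y_j$ has at least $2^{k-1}$ corners outside $\{y_0,\dots,y_{j-1}\}$, and that all those corners are heavy. When $y_j$ is chosen, this box is determined and the entries of those corners have not been read. Therefore
$$\mathbb P(E_{ij})\le M^{-2^{k-1}}.$$

Suppose that $K\ge k$ and all corners of the box $B$ spanned by $X$ and $\tilde X$ are heavy. The list contains two opposite corners of $B$, namely $X$ and $\tilde X$. Let $j$ be the first index at which such a pair is completed, say by $y_i$ and $y_j$. The points before $y_j$ include at most one member of each of the $2^{K-1}$ opposite pairs of $B$. Thus $E_{ij}$ occurs. A union bound gives
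$$\mathbb P(K\ge k\text{ and all corners are heavy})\le\binom{N+2}2M^{-2^{k-1}}.\tag{8}$$

For Algorithm 1, the output is one of at most $N$ points fixed before any entry is read. Each candidate with $K\ge k$ requires at least $2^k-1$ heavy corners other than $X$. In this case the right side of (8) can be replaced by $NM^{-(2^k-1)}$.

Finally, choose $\kappa$ and $n$ so that $2^p\kappa$ and the total variation error of the array are each at most $\zeta/3$. Then choose $b$ so large that the error in Lemma 6 is at most $\zeta/3$ for each of the finitely many sets $H$. The proposition follows. ∎

### C.4 Proofs of Theorem 2 and Corollary 2

Put $\lambda=\log_2\log_MN\ge0$.

**Achievability.** If $\lambda<3$, the trivial knockoff suffices. Otherwise take $k=\min\{p,\lfloor\lambda\rfloor-2\}$ and $m=\lceil4M\rceil\le M^4$ in Proposition 3. The budget is at most $M^{2^{k+2}}\le N$, and
$$\mathbb EK\ge k-\sum_{i\ge0}2Mm^{-2^i}\ge k-\frac{4M}m\ge k-1\ge\min\{p,\lambda\}-4.$$

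**Converse.** Apply Proposition 4 with $\zeta\le1/(3p)$. Since $N\ge2$, we have $\binom{N+2}2\le N^3$. For $k=\lceil\lambda\rceil+3+i\le p$ with $i\ge0$, it follows that
$$\mathbb P(K\ge k)\le N^{3-4\cdot2^i}+\zeta.$$
The first terms sum to less than $0.6$. Hence
$$\mathbb EK\le\lceil\lambda\rceil+2+0.6+p\zeta\le\lambda+4.$$
Some value $\pi$ of the random density therefore has $\mathbb E_\pi K\le\lambda+4$. Together with $K\le p$, this proves Theorem 2. ∎

**The corollary.** Take $M=2$ and $p>56$, and suppose that a sampler with budget $N$ meets Definition 1 with $\varepsilon=1/2$. We may assume $N\ge2$, since the bound to be proved exceeds $2$. The density $\pi$ just found also has $\operatorname{MAC}^*(\pi)\le\zeta$ and $\sigma_j^2\ge1/13$. Since $d_j\le\frac12\mathbb P(X_j\ne\tilde X_j)$, formula (1) gives
$$\frac12+\zeta\ge\operatorname{MAC}\ge1-\frac{13}{2p}\,\mathbb E_\pi K.$$
As $\zeta<1/28$, we obtain
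$$\frac p{14}\le\mathbb E_\pi K\le\log_2\log_2N+4,$$
which is Corollary 2. ∎
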